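\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\toP}{\xrightarrow{P}}

\title{A Short Proof of Asymptotic Normality for\\
Tail-Calibrated Quantile Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tail-Calibrated Inverse Estimating Equation (TIEE) estimator of Li and
Castro-Camilo targets high quantiles of potential outcomes, and its confidence
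intervals rest on an asymptotic normality theorem. The original proof passes
through a Glivenko--Cantelli lemma, a consistency theorem and the derivative of
the empirical equation. We give a two-paragraph proof that needs none of these.
It uses the sign of the equation at a deterministic point, an elementary bound
on $e^{-x}$ and the ordinary central limit theorem. Read literally, the
original statement is false, because it leaves out conditions on which its
proof relies. One is an orthogonality condition that the authors assume in
their appendix. We prove the theorem under assumptions implied by what the
original proof uses, verify the regularity conditions for the TIEE signals, and
show by examples that none of the omitted conditions can be dropped. Our moment
condition is necessary as well as sufficient. The same proof gives the limit
without orthogonality, and the limit for the treatment effect.
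\end{abstract}

\section{Introduction}\label{sec:intro}

When the outcomes that matter are the rare and severe ones, a treatment is
naturally judged by how far it moves a high quantile. \citet{firpo2007} treated
quantile treatment effects under unconfoundedness, and \citet{zhang2018} and
\citet{deuber2024} carried the theory into the tails. \citet{li2026},
henceforth LC, proposed the TIEE estimator, which places an extreme value model
inside an estimating equation for the quantile. Their main result, Theorem~3 of
LC, asserts that this estimator is asymptotically normal at a fixed quantile
level. Levels that move with the sample size are studied, for other estimators,
by \citet{miao2026}.

The TIEE equation is scalar and monotone. The root of such an equation can be
located from signs alone, an idea that goes back to \citet{smirnov1952},
\citet{hodges1963} and \citet{huber1964}. For sample quantiles,
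\citet{ghosh1971} observed that moving the argument by $t/\sqrt n$ changes the
equation by an almost deterministic amount. Our proof is built on these two
ideas, and we claim neither of them.

We make three contributions. First, we prove the theorem, with its estimated
nuisance parameter, without any uniform limit theorem, preliminary consistency,
central limit theorem for triangular arrays or convexity lemma. Second, we
settle what its hypotheses should be. The printed statement admits
counterexamples, so it cannot be proved word for word. The version proved here
covers every case in which the steps of LC's proof are valid, and also covers
equations that are not differentiable. Third, we show that our moment condition
cannot be weakened.

Section~\ref{sec:background} recalls the theorem and the available methods of
proof, and Section~\ref{sec:framework} sets out our assumptions. The proof is
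in Section~\ref{sec:theory}. Section~\ref{sec:examples} contains the
counterexamples and Section~\ref{sec:conclusion} some closing remarks.

\medskip
\noindent\textbf{A note on notation.}
We observe independent copies $W_1,\dots,W_n$ of $W=(Y,D,\boldsymbol X)$, an
outcome, a binary treatment and covariates. The level $\tau\in(0,1)$ is fixed.
So is the arm $d\in\{0,1\}$, which we suppress except in
Section~\ref{sec:qte}. The potential outcome $Y_d$ has a continuous
distribution function $F$, quantile function $Q$ and $\tau$-quantile
$\theta_*$. The nuisance parameter has true value $\zeta\in\R^k$, estimator
$\hat\zeta$ and generic value $z$. Gradients are row vectors.

\section{Background}\label{sec:background}

\subsection{The TIEE estimator and its limit theorem}\label{sec:lc}

Given a signal function $s$, put
$g(W,\theta,z)=\int_0^1 s(W,\theta,z,p)\,dp-\tau$ and
\[
\Phi(\theta)=\E[g(W,\theta,\zeta)],\qquad
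\Phi_n(\theta,z)=\frac1n\sum_{i=1}^n g(W_i,\theta,z),
\qquad \theta\in\Theta\subset\R .
\]
The signal is required to be unbiased, meaning that $\Phi=F-\tau$. In
particular $\Phi(\theta_*)=0$. The na\"ive and the inverse probability weighted
(IPW) signals of LC are $s=w(W,z)\1\{Q(p)\le\theta\}$, with $w=1$ and
$w=\1\{D=d\}/\pi_d(\boldsymbol X;z)$ respectively, where $\pi_d$ is the
propensity score. In applications $Q$ is replaced by a fitted model. The
estimator $\hat\theta$ solves $\Phi_n(\hat\theta,\hat\zeta)=0$.

Theorem~3 of LC supposes that $\Theta$ and the support of $\boldsymbol X$ are
compact, that $g$ is measurable and strictly increasing in $\theta$, and that
$\Phi$ is differentiable, continuously so near $\theta_*$, with
$a:=\Phi'(\theta_*)\ne0$. It also supposes that
$\sqrt n(\hat\zeta-\zeta)=O_p(1)$, that $\Phi_n$ is ``pathwise
differentiable'' in the nuisance parameter, and that
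$\sigma^2:=\Var[g(W,\theta_*,\zeta)]<\infty$. Its conclusion is
\begin{equation}\label{eq:main}
T_n:=\sqrt n(\hat\theta-\theta_*)\tod\mathcal N(0,\sigma^2/a^2).
\end{equation}
Appendix~A.3 of LC adds that the theorem assumes the \emph{orthogonality
condition} $A=0$, where
\[
A=\nabla_z\,\E[g(W,\theta_*,z)]\big|_{z=\zeta}.
\]

\subsection{Existing approaches to asymptotic normality}\label{sec:existing}

LC obtain a uniform law of large numbers from Vapnik--Chervonenkis theory and
deduce consistency from a general theorem on Z-estimators. They then apply the
mean value theorem in $\theta$. This last step needs $\partial_\theta\Phi_n$ to
exist and to converge uniformly, which they assert without proof. We know of no
other proof of their theorem.

For a known nuisance parameter there are three classical short routes.
\citet{huber1964} reads the law of the root from the sign of the equation at
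$\theta_*+t/\sqrt n$. He then verifies Lindeberg's condition for the resulting
triangular array, assuming a second moment that is finite and continuous in
$\theta$. \citet{ghosh1971} combines a variance bound with a lemma that
converts comparisons at fixed $t$ into convergence in probability.
\citet{niemiro1992} and \citet{hjort1993} work with a convex primitive of the
equation, upgrade pointwise convergence to uniform convergence, and then
compare minimisers. See \citet{arcones1998} and \citet{brunel2025} for
developments of this method, and \citet{ferger2025} for the possible limit laws
on the line and their domains of attraction. The effect of an estimated
nuisance parameter is also classical
\citep{randles1982,pierce1982,newey1994}.

\section{Monotone estimating equation framework}\label{sec:framework}

\subsection{Assumptions}\label{sec:assumptions}

Our first assumption is a weakening of the hypotheses listed in
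Section~\ref{sec:lc}.

\begin{assumption}[Basic conditions]\label{ass:basic}
(i) The function $g$ is measurable, and nondecreasing in $\theta$ for every
$(W,z)$.
(ii) The set $\Theta$ contains a neighbourhood of $\theta_*$ on which $\Phi$ is
finite, $\Phi(\theta_*)=0$, and $a=\Phi'(\theta_*)$ exists and is positive.
(iii) $\sigma^2<\infty$ and $\sqrt n(\hat\zeta-\zeta)=O_p(1)$.
(iv) With probability tending to one,
\begin{equation}\label{eq:sign}
(\theta-\hat\theta)\,\Phi_n(\theta,\hat\zeta)\ge0
\quad\text{for all }\theta\in\Theta .
\end{equation}
\end{assumption}

By monotonicity, every root of $\Phi_n(\cdot,\hat\zeta)$
satisfies~\eqref{eq:sign}. When $\Theta$ is an interval, so does every
minimiser of a primitive of $\Phi_n(\cdot,\hat\zeta)$, even if the equation
jumps over zero. Dropping strict monotonicity also admits the IPW signal, which
is constant in $\theta$ when $D\ne d$.

For $t\in\R$, and $n$ large enough, write
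\[
\theta_n=\theta_*+t/\sqrt n,\qquad
\Delta_n(W)=g(W,\theta_n,\zeta)-g(W,\theta_*,\zeta).
\]

\begin{assumption}[Regularity conditions]\label{ass:local}
For each fixed $t\in\R$,
\begin{gather}
\sqrt n\,\{\Phi_n(\theta_n,\hat\zeta)-\Phi_n(\theta_n,\zeta)\}
=A\sqrt n(\hat\zeta-\zeta)+o_p(1),\tag{D}\label{eq:D}\\
\E\bigl[\min\{\Delta_n^2,\ \sqrt n\,|\Delta_n|\}\bigr]\to0.
\tag{M}\label{eq:M}
\end{gather}
\end{assumption}

Condition~\eqref{eq:D} is our reading of pathwise differentiability. LC do not
define the term, and use it to write down~\eqref{eq:D} at $t=0$.
Condition~\eqref{eq:M} is a moment condition. Lemma~\ref{lem:check} below
derives~\eqref{eq:D} from ordinary differentiability in $z$, and~\eqref{eq:M}
from a finite variance near $\theta_*$.

Assumption~\ref{ass:local} asks for no more than LC's proof does. That proof
uses~\eqref{eq:D} at $t=0$. To evaluate $\partial_\theta\Phi_n$ at estimated
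arguments, it also uses uniform convergence of this derivative near
$(\theta_*,\zeta)$ to a continuous limit. By the mean value theorem, the latter
gives
\[
\sqrt n\,\{\Phi_n(\theta_n,z)-\Phi_n(\theta_*,z)\}\toP at
\quad\text{for both }z=\zeta\text{ and }z=\hat\zeta .
\]
Subtracting the two cases extends~\eqref{eq:D} to every $t$. The case $z=\zeta$
implies~\eqref{eq:M}, by Step~3 of Appendix~\ref{app:necessity}.

\subsection{Verification for the causal signals}\label{sec:signals}

The next lemma is an application of dominated convergence, carried out in
Appendix~\ref{app:lemma}.

\begin{lemma}[Sufficient conditions]\label{lem:check}
Let Assumption~\ref{ass:basic} hold, and let $L$ denote an integrable function
of $W$.
\begin{enumerate}
\item[(a)] Condition~\eqref{eq:M} holds if $\E[g(W,\theta,\zeta)^2]<\infty$ for
$\theta$ near $\theta_*$. It also holds if
$|g(W,\theta,\zeta)-g(W,\theta_*,\zeta)|\le L|\theta-\theta_*|$ for $\theta$
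near $\theta_*$.
\item[(b)] Condition~\eqref{eq:D} holds if $\nabla_z g(W,\theta,z)$ exists and
has norm at most $L$ on a fixed neighbourhood of $(\theta_*,\zeta)$, and is
almost surely continuous in $(\theta,z)$ at that point.
\end{enumerate}
\end{lemma}

\noindent\textbf{The two signals as LC define them.}
Here $g=w(W,z)F(\theta)-\tau$, with $w\ge0$ and $\E[w(W,\zeta)]=1$. Since $F$
is differentiable at $\theta_*$, part~(a) gives~\eqref{eq:M} with $L$ a
multiple of $w(W,\zeta)$. The left side of~\eqref{eq:D} is $F(\theta_n)/\tau$
times its value at $t=0$, and $F(\theta_n)/\tau\to1$. For these signals,
therefore, Assumption~\ref{ass:local} is exactly LC's own expansion at $t=0$.

\medskip
\noindent\textbf{Signals with a fitted model.}
Here $g=w(W,z)G(\theta\mid\boldsymbol X;z)-\tau$, where $G$ is the modelled
distribution function. Suppose that, near $(\theta_*,\zeta)$, the propensity
score is bounded away from zero and $\nabla_z\pi_d$ and $\nabla_zG$ are bounded
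and continuous. Then $g$ is bounded there, and both parts of the lemma apply.
They still apply when $G$ is replaced by $\1\{Y\le\theta\}$, because
$\Pr(Y_d=\theta_*)=0$. In that case $\Phi_n$ is a step function of $\theta$, to
which the mean value theorem cannot be applied.

\section{Theoretical properties}\label{sec:theory}

\subsection{Asymptotic normality}\label{sec:normality}

Put $Z_n=\sqrt n\,\Phi_n(\theta_*,\zeta)+A\sqrt n(\hat\zeta-\zeta)$.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:local} hold. If $A=0$, then
\[
\sqrt n(\hat\theta-\theta_*)\tod\mathcal N(0,\sigma^2/a^2).
\]
More generally, for any $A$, if $Z_n\tod Z$ then
$\sqrt n(\hat\theta-\theta_*)\tod T:=-Z/a$.
\end{theorem}

\begin{proof}
Fix $t$, and let $\xi_i=|\Delta_n(W_i)|/\sqrt n$ and $R_n=\sum_{i=1}^n\xi_i$.
By monotonicity $\Delta_n=\sgn(t)|\Delta_n|$, so
$n\E[\xi_1]=\sqrt n\,|\Phi(\theta_n)|\to a|t|$. Condition~\eqref{eq:M} says
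that $n\E[\min(\xi_1^2,\xi_1)]\to0$. Since $0\le e^{-x}-1+x\le\min(x^2,x)$ for
$x\ge0$,
\[
\E[e^{-jR_n}]=\Bigl(1-\frac{ja|t|+o(1)}{n}\Bigr)^{n}\to e^{-ja|t|},
\qquad j=1,2 .
\]
Thus the mean of $e^{-R_n}$ tends to $e^{-a|t|}$ and its variance tends to
zero, so $R_n\toP a|t|$. By~\eqref{eq:D},
\begin{equation}\label{eq:H}
H_n(t):=\sqrt n\,\Phi_n(\theta_n,\hat\zeta)=Z_n+\sgn(t)R_n+o_p(1),
\end{equation}
and hence $H_n(t)\tod Z+at=a(t-T)$.

On the event~\eqref{eq:sign} we have $(t-T_n)H_n(t)\ge0$. There $H_n(t)>0$
implies $T_n\le t$, and $T_n<t$ implies $H_n(t)\ge0$. Therefore
\begin{equation}\label{eq:sandwich}
\liminf_n\Pr(T_n\le t)\ge\Pr(T<t),\qquad
\limsup_n\Pr(T_n<t)\le\Pr(T\le t).
\end{equation}
Applying the second bound at $t'\downarrow t$ shows that
$\Pr(T_n\le t)\to\Pr(T\le t)$ whenever $\Pr(T=t)=0$, that is, $T_n\tod T$. If
$A=0$, then $Z_n\tod\mathcal N(0,\sigma^2)$ by the central limit theorem.
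\end{proof}

Consistency of $\hat\theta$ is a consequence of the theorem and was not used in
the proof. The central limit theorem is applied to one fixed sequence of
i.i.d.\ variables, so Huber's Lindeberg argument is not needed, and $\sigma=0$
needs no separate treatment. Only one value of $t$ is considered at a time, so
neither Ghosh's lemma nor the convexity lemmas are needed.

Because the increments have one sign, we could take the variance of $e^{-R_n}$
in place of that of $R_n$, which may be infinite. The moment condition that
results is the weakest possible.

\begin{theorem}[Necessity of the moment condition]\label{thm:necessity}
Let Assumption~\ref{ass:basic} and~\eqref{eq:D} hold, with $A=0$ and
$\sigma>0$. Then~\eqref{eq:main} holds if and only if~\eqref{eq:M} holds for
every $t$.
\end{theorem}

Theorem~\ref{thm:main} does not depend on this converse, which is proved in
Appendix~\ref{app:necessity}.

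\subsection{Inference for the quantile treatment effect}\label{sec:qte}

Let both arms satisfy Assumptions~\ref{ass:basic} and~\ref{ass:local}, and
restore the index $d$, writing $\theta_{d,\tau}$ for $\theta_*$. The treatment
effect is $\delta(\tau)=\theta_{1,\tau}-\theta_{0,\tau}$. Suppose that
\[
\sqrt n(\hat\zeta-\zeta)=n^{-1/2}\sum_{i=1}^n\varphi(W_i)+o_p(1),
\qquad \E[\varphi]=0,\quad \E\|\varphi\|^2<\infty,
\]
and put $h_d=g_d(W,\theta_{d,\tau},\zeta)+A_d\varphi(W)$. If $A_1=A_0=0$, this
expansion is not needed and the second term of $h_d$ is absent.

By the central limit theorem, $(Z_{1,n},Z_{0,n})$ converges to a centred normal
vector $(Z_1,Z_0)$ with the covariance matrix of $(h_1,h_0)$. Apply the two
sign implications in both arms, at points $t_1$ and $t_0$. This
gives~\eqref{eq:sandwich} for vectors, with inequalities read coordinatewise
and $T=(-Z_1/a_1,-Z_0/a_0)$. Joint convergence follows as before, and so
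\[
\sqrt n\{\hat\delta(\tau)-\delta(\tau)\}\tod
\mathcal N\bigl(0,\ \Var[h_1/a_1-h_0/a_0]\bigr).
\]
Under orthogonality this is the result of Section~4.2 of LC. For a single arm
the limiting variance is $\Var[h_d]/a_d^2$. This is the sandwich formula of
their Appendix~A.3, in whose notation $\varphi=-M^{-1}\psi$.

\section{Counterexamples to the literal statement}\label{sec:examples}

We now show that none of orthogonality, condition~\eqref{eq:D} at $t\ne0$, and
condition~\eqref{eq:M} can be omitted.

\subsection{Data-generating process}

Let $\Pr(D=1)=1/2$, let $Y_0$ and $Y_1$ be standard exponential, and let
$\boldsymbol X=(\varepsilon,U)$, where $\varepsilon$ is uniform on $\{-1,1\}$
and $U$ has density $2x$ on $(0,1)$. All five variables are independent. Take
$d=1$, so that $F(\theta)=1-e^{-\theta}$, $\theta_*=-\log(1-\tau)$ and
$a=1-\tau$. Let $\Theta\subset(0,\infty)$ be a compact interval with $\theta_*$
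in its interior, and write $u=F(\theta)-\tau$.

Each of the three functions $g$ below is continuous and strictly increasing in
$\theta$, is smooth in $z$, and has $\E[g(W,\theta,\zeta)]=u$. Each has an
exact root with probability tending to one, and satisfies the hypotheses printed
in Theorem~3 of LC.

\subsection{Failure of orthogonality}

Use the na\"ive signal with the fitted quantile function $-z\log(1-p)$, $z>0$,
which is generalised Pareto with shape zero. Then $g=F(\theta/z)-\tau$ and
$\zeta=1$. If $\hat\zeta$ is the mean of the treated outcomes, then
$\hat\theta=\theta_*\hat\zeta$ and $T_n\tod\mathcal N(0,2\theta_*^2)$. But
$\sigma=0$, so~\eqref{eq:main} fails. Assumption~\ref{ass:local} holds by
Lemma~\ref{lem:check}, with $A=-\theta_*(1-\tau)\ne0$.

The error can also go the other way. Use the IPW signal with the same fitted
model, and estimate the propensity score by the treated fraction. The weights
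average to one, so $\hat\theta$ is unchanged, whereas now
$\sigma^2/a^2=\tau^2/(1-\tau)^2$. At $\tau=0.99$ this equals $9801$, and the
true limiting variance is about $42.4$.

\subsection{Differentiability at each fixed point only}

Let $m(v)=v+v/(1+v^2)$. This is an odd increasing bijection of $\R$, since
$m'\ge7/8$. Take $\zeta=0$, $\hat\zeta=n^{-1/2}$ and
\[
g=\varepsilon+z\,m(u/z)=\varepsilon+u+\frac{uz^2}{u^2+z^2}\quad(z\ne0),
\qquad g=\varepsilon+u\quad(z=0).
\]
Then $A=0$, $\sigma=1$, and~\eqref{eq:M} holds because $g$ is bounded. For each
fixed $\theta$ we have $\Phi_n(\theta,\hat\zeta)-\Phi_n(\theta,\zeta)=O(1/n)$,
so in particular~\eqref{eq:D} holds at $t=0$. The root satisfies
\[
m\bigl(\sqrt n\{F(\hat\theta)-\tau\}\bigr)=-n^{-1/2}\sum_{i=1}^n\varepsilon_i .
\]
Hence $aT_n\tod m^{-1}(Z)$ with $Z$ standard normal. As $|m^{-1}(Z)|<|Z|$
almost surely, \eqref{eq:main} fails.

\subsection{Finite variance at the true quantile only}

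Take no nuisance parameter, and let
\[
g=\varepsilon+u\quad(u\le0),\qquad
g=\varepsilon+\frac u2+\frac12\Bigl(\frac1U-\frac1u\Bigr)_{+}\quad(u>0).
\]
The mean is $u$, because $\int_0^u(1/x-1/u)\,2x\,dx=u$, and $\sigma=1$. For
$t>0$, put $u_n=F(\theta_n)-\tau\sim at/\sqrt n$. The event $U\le u_n/2$ has
probability $u_n^2/4$, and on it $\Delta_n\ge1/(2u_n)$. The expectation
in~\eqref{eq:M} is therefore at least $\min(1/16,\sqrt n\,u_n/8)$, which does
not tend to zero. By Theorem~\ref{thm:necessity}, \eqref{eq:main} fails.

\section{Conclusion}\label{sec:conclusion}

At a fixed quantile level, asymptotic normality of the TIEE estimator follows
from monotonicity and the ordinary central limit theorem. The regularity
conditions are easily met by the signals used in practice. Orthogonality is a
real restriction, since both of LC's signals can violate it. When it fails, the
variances of Section~\ref{sec:qte} should be used in place of $\sigma^2/a^2$.
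Like Theorem~3 of LC, our results assume a fixed $\tau$ and a
$\sqrt n$-consistent nuisance estimator. They make no claim about levels
$\tau_n\to1$, or about tail parameters estimated at a slower rate.

\appendix

\section{Additional proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:check}}\label{app:lemma}

Both arguments are standard; compare \citet{niemiro1992} for (a) and
\citet[Lemma~4.3]{newey1994} for (b). Fix $t$ and take $n$ large.

(a) By monotonicity $|\Delta_n|$ is nonincreasing in $n$, and
$\E|\Delta_n|=|\Phi(\theta_n)|\to0$. Hence $\Delta_n\to0$ almost surely, and so
does the integrand in~\eqref{eq:M}. That integrand is dominated by
$\Delta_{n_0}^2$, for a fixed large $n_0$, in the first case, and by $|t|L$ in
the second.

(b) Let $\dot g(W)=\nabla_zg(W,\theta_*,\zeta)$. Then $A=\E[\dot g(W)]$ by
dominated convergence. Put
\[
r_n(W)=\sup_{0<\|v\|\le n^{-1/4}}
\frac{|g(W,\theta_n,\zeta+v)-g(W,\theta_n,\zeta)-\dot g(W)v|}{\|v\|},
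\]
which is measurable because the quotient is continuous in $v$. By the mean
value theorem in $z$, we have $r_n\le2L$ and $r_n\to0$ almost surely, so
$\E[r_n]\to0$. With probability tending to one,
$\|\hat\zeta-\zeta\|\le n^{-1/4}$. The remainder in~\eqref{eq:D} is then
bounded in absolute value by
\[
\sqrt n\,\|\hat\zeta-\zeta\|
\Bigl\{\frac1n\sum_{i=1}^n r_n(W_i)
+\Bigl\|\frac1n\sum_{i=1}^n\dot g(W_i)-A\Bigr\|\Bigr\}.
\]
This is $o_p(1)$, by Markov's inequality and the law of large numbers.\qed

\subsection{Proof of Theorem~\ref{thm:necessity} (Necessity of the moment
condition)}\label{app:necessity}

Sufficiency is Theorem~\ref{thm:main}. Conversely, assume~\eqref{eq:main}.
Condition~\eqref{eq:M} is trivial at $t=0$, so fix $t\ne0$ and put
$\kappa=\sgn(t)$, $c=a|t|$ and $g_*=g(W_1,\theta_*,\zeta)$. We keep the
notation $\xi_i$, $R_n$ and $H_n$ from the proof of Theorem~\ref{thm:main}.
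Neither~\eqref{eq:H} nor the limit $\E[R_n]\to c$ used~\eqref{eq:M}. In
particular the sequence $R_n\ge0$ is tight. Consider any subsequence along
which $R_n\tod R$. Then $R\ge0$, and $\E[R]\le c$ by Fatou's lemma.

\medskip
\noindent\textbf{Step 1: the limit of $\kappa H_n(t)$.}
Fix $\lambda\in\R$, and let $\alpha=e^{\mathrm i\lambda\kappa g_*/\sqrt n}-1$
and $\beta=e^{\mathrm i\lambda\xi_1}-1$. Then
$|\alpha|\le|\lambda g_*|/\sqrt n$ and $\E|\beta|^2\le2\E|\beta|=O(1/n)$.
Splitting at $|g_*|=K$ and using the Cauchy--Schwarz inequality,
\[
\E|\alpha\beta|\le\frac{|\lambda|}{\sqrt n}
\Bigl\{K\,\E|\beta|
+\bigl(\E[g_*^2\1\{|g_*|>K\}]\ \E|\beta|^2\bigr)^{1/2}\Bigr\}.
\]
Letting $n\to\infty$ and then $K\to\infty$ gives $n\E|\alpha\beta|\to0$. Also
$\E|\alpha|\,\E|\beta|=O(n^{-3/2})$. Hence $\E[(1+\alpha)(1+\beta)]$ and
$\E[1+\alpha]\,\E[1+\beta]$ differ by $o(1/n)$. Both lie in the closed unit
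disc, so their $n$th powers differ by $o(1)$. These powers are the
characteristic function of $\kappa Z_n+R_n$ and the product of those of
$\kappa Z_n$ and $R_n$. By~\eqref{eq:H} and L\'evy's continuity theorem,
$\kappa H_n(t)\tod Z+R$ along the subsequence, where
$Z\sim\mathcal N(0,\sigma^2)$ is independent of $R$.

\medskip
\noindent\textbf{Step 2: $R$ is constant.}
Let $N$ be the standard normal distribution function. By~\eqref{eq:sign},
\[
\Pr\{\kappa H_n(t)>0\}\le\Pr(\kappa T_n\le|t|)+o(1),\qquad
\Pr(\kappa T_n<|t|)\le\Pr\{\kappa H_n(t)\ge0\}+o(1).
\]
Since $\sigma>0$, the law of $Z+R$ has no atoms, and both probabilities
involving $H_n$ tend to $\E[N(R/\sigma)]$. Both probabilities involving $T_n$
tend to $N(c/\sigma)$, by~\eqref{eq:main}. So $\E[N(R/\sigma)]=N(c/\sigma)$.

The function $r\mapsto N(r/\sigma)$ is strictly concave on $[0,\infty)$, with
slope $b>0$ at $c$. Thus
\[
N(c/\sigma)+b(R-c)-N(R/\sigma)\ge0,
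\]
with equality only when $R=c$. The left side has mean $b(\E[R]-c)\le0$, so
$R=c$ almost surely. This holds for every subsequential limit, and therefore
$R_n\toP c$.

\medskip
\noindent\textbf{Step 3: $R_n\toP c$ implies~\eqref{eq:M}.}
This is a case of the classical criterion for the weak law for nonnegative
summands \citep{gnedenko1954}, and we prove it directly. Bounded convergence
gives $(\E[e^{-\xi_1}])^n\to e^{-c}$, so $n\E[1-e^{-\xi_1}]\to c$. Since also
$n\E[\xi_1]\to c$, we obtain $n\E[e^{-\xi_1}-1+\xi_1]\to0$. Finally,
\[
e^{-x}-1+x\ge\tfrac13\min(x^2,x),\qquad x\ge0 .
\]
Indeed, the left side is at least $x^2/2-x^3/6$ on $[0,1]$, and at least $x/e$
on $[1,\infty)$ by convexity. Hence $n\E[\min(\xi_1^2,\xi_1)]\to0$, which
is~\eqref{eq:M}.\qed

\end{document}
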